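# Sketch-Count-Invert: Constant-Round Differentially Private Heavy-Hitter Detection with Nearly Optimal Error Margin in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private (DP) heavy-hitter detector receives $n$ items from a domain of size $d$. It must omit those held by fewer than $t$ clients and report those held by more than $t+\Delta$. With two non-colluding servers, one of which may be actively corrupted, known lightweight protocols face a trade-off. Those that attain the error margin $\Delta$ of a trusted curator need server communication linear in $n$. Hash-Prune-Invert (HPI) communicates less, but takes $\Theta(\log n)$ rounds and has margin $O(\varepsilon^{-1}\log^{3/2}n)$ when $\delta$ and the error rate are inverse polynomial in $n$.**

**We give a constant-round protocol from the same cryptographic tools as HPI, private against the same adversary. For $\delta\ll\varepsilon\le1$ and add/remove neighbors, its margin is at most $\frac2\varepsilon\ln\frac1\delta+O(\frac1\varepsilon\log\log\frac1\delta)$. For large domains and enough clients, the margin is within an *additive* $O(\frac1\varepsilon\log\log\frac1\delta)$ of that of the best centralized algorithm. As in HPI, accuracy is guaranteed when the parties follow the protocol.**

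**In such executions, up to logarithmic and security-parameter factors, the servers exchange $\sum_x\min\{1,c_x^2/(t+\Delta)^2\}$ bits, where $c_x$ counts item $x$, plus $\log d$ bits for setup and for each heavy hitter. The sum is at most $n/t$ and can be polynomially smaller than HPI's trie. We prove that this term is necessary for protocols that access the data only through additive shares of its histogram.**

## 1. Introduction

In private heavy-hitter detection, each of $n$ clients holds an item, and an analyst wants the items held by at least $t$ of them. Items may be long strings such as URLs, so even $\log d$ can be large. Differential privacy rules out a sharp threshold. A detector is therefore judged by its *error margin* $\Delta$, the width of the range of counts above $t$ on which it may answer either way. A trusted curator achieves $\Delta=O(\frac1\varepsilon\log\frac1\delta)$ [3], [4].

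Two approaches replace the curator with two non-colluding servers without resorting to fully homomorphic encryption. In the first, the servers jointly process every client's report. Bell et al. [5] obtain the curator's error this way against passive adversaries, and Braun et al. [6] against active ones. Communication between the servers is linear in $n$.

In the second approach, which includes Poplar [2], clients submit distributed point functions (DPFs) and each server adds them up locally. The servers then communicate only about aggregates. The Hash-Prune-Invert protocol of Balle et al. [1], our closest predecessor, makes this approach DP against an active adversary with a margin independent of $d$. It still searches a trie of depth $\Theta(\log n)$, and every level costs a round and a share of the privacy budget. A wider branching factor makes the depth constant only at a cost polynomial in $n$. We therefore ask:

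*Can two servers that communicate only about aggregates match a trusted curator's error margin, in constant rounds and with privacy against an active adversary?*

### 1.1. Our Contributions

We show that they can, up to a doubly logarithmic additive term. Our protocol, *sketch-count-invert* (SCI), uses the same tools as HPI: DPFs and actively secure two-party computation (2PC). In this summary $\varepsilon\le1$, $\delta\le\varepsilon/55$, and the error rate is $\beta\le1/4$. The accuracy and server-cost bounds concern honest executions. Theorem 9 is the full statement.

- **Error margin.** Under add/remove neighbors, SCI has margin $\Delta_0+O(\frac1\varepsilon\log\log\frac1\delta)$, where $\Delta_0\le\frac2\varepsilon\ln\frac2\delta$ is defined in (1). If $d\ge n+2/\delta$ and $n\ge2t+\frac4\varepsilon\ln\frac2\delta+2$, every centralized algorithm needs margin $\Delta_0-O(\frac1\varepsilon\log\log\frac1\delta)$ (Theorem 10). Under the replacement neighbors of [1], our margin is at most $\frac4\varepsilon\ln\frac1\delta+O(\frac1\varepsilon\log\log\frac1\delta)$.
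- **Rounds.** The servers evaluate four circuits, in $O(1)$ rounds altogether.
- **Communication.** Let $T=t+\Delta$. The part of the cost that is independent of $d$ is governed by $K_T=\sum_x\min\{1,c_x^2/T^2\}$, whereas a trie pays for the same sum without the squares. For $n$ distinct items and $t=\sqrt n$, the trie has $\Omega(\sqrt n)$ heavy nodes while $K_T\le1$. Theorem 11 shows that the $K_T$ term is necessary for protocols that work from additive shares of the histogram.

| | Sorting in generic 2PC | HPI+GaussTrie [1] | SCI |
|---|---|---|---|
| Error margin | as for a curator | $O\big(\frac1\varepsilon\log\frac1\delta+\frac1\varepsilon\sqrt{\log n\log\frac1\delta\log\frac{\mathsf{Width}\cdot\log n}\beta}\big)$ | $\Delta_0+O(\frac1\varepsilon\log\log\frac1\delta)$ |
| Rounds | $O(1)$ | $O(\log n)$ | $O(1)$ |
| Server communication | $\tilde O(n\log d)$ | $\tilde O(\mathsf{Width}+\mathsf{Out})$ | $\tilde O(K_T+\mathsf{Out})$ |
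| Server computation | $\tilde O(n\log d)$ | $\tilde O(n(\mathsf{Width}+\mathsf{Out}))$ | $\tilde O(n(K_T+\mathsf{Out}))$ |

TABLE 1: Two-server protocols that are private against an active adversary. Here $\mathsf{Out}=(1+\mathsf{Heavy}_t)\log d$, where $\mathsf{Heavy}_t$ is the number of heavy hitters. $\mathsf{Width}\le n/t$ is the largest number of heavy prefixes on one level of the binary trie (see Section 3.1).

Our results are asymptotic, and we have not implemented the protocol. The logarithmic factors in the terms independent of $d$, including those in the client's message, are larger than in HPI. When $K_T$ is large, the protocols with linear communication need less computation than either HPI or SCI.

### 1.2. Other Related Work

Kerschbaum, Lee, and Wu [7] compute pure-DP sparse histograms with optimal error, which necessarily grows with $\log d$. Several works reduce the effect of depth on private search in trees [8], [9], [10], [11]. They work in the central model and find all heavy prefixes, which is the task we avoid.

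Our sketch is CountSketch [12] with the bit-testing idea of Cormode and Muthukrishnan [13]. Prio [14] and Whisper [15] aggregate secret-shared sketches to obtain approximate statistics. Pagh and Thorup [16] show that, for frequency estimation with Gaussian noise, repeating the rows of CountSketch need not increase the error. Lebeda and Tětek [17] obtain optimal-order noise for the Misra–Gries sketch, which is not linear and so cannot be aggregated locally from shares. Wu et al. [18] adapt the size of a sketch to the instance, and our width estimator is a private variant of tail estimation by subsampling [19].

Truncated Laplace noise and its use for thresholding are studied in [20], [21]. Keeping noisy thresholds apart, so that the outcome between them is private, is an idea from BetweenThresholds [22], [23]. Our communication lower bound adapts the $\ell_\infty$ argument of Bar-Yossef et al. [24]. Hashing the items, and inverting a hash by bitwise elections guarded by their smallest margin, are due to [1].

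## 2. Definitions and Notation

### 2.1. Setting and Threat Model

Let $\mathcal D=\{0,1\}^{\log_2d}$. Client $i$ holds $x_i\in\mathcal D\cup\{\bot\}$, where $\bot$ means that it has no item. The dataset is $X=(x_1,\dots,x_n)$, and $c_x$ is the number of clients holding $x\in\mathcal D$.

A static, active adversary $\mathcal A$ may corrupt at most one server and any set of clients. Channels are private and authenticated. As in [1], public hash functions are announced consistently to all parties. A protocol *securely computes* an ideal functionality if every efficient real adversary can be simulated, up to computational indistinguishability, by an efficient adversary interacting with the functionality. The adversary may abort at any time.

An execution is *honest* if all parties follow the protocol and $X$ is fixed before the hash functions are drawn. This is the setting of the accuracy theorem of [1].

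### 2.2. Differential Privacy (DP)

Two datasets are *(add/remove) neighbors* if one results from the other by changing one honest client's item to $\bot$.

**Definition 1.** A functionality is $(\varepsilon,\delta)$-DP if, for every adversary, all neighbors $X,X'$, and every event $E$ determined by the adversary's view and the output,
$$\Pr_X[E]\le e^\varepsilon\Pr_{X'}[E]+\delta.$$
A protocol is $(\varepsilon,\delta)$-computationally DP (CDP) if it securely computes such a functionality [1], [25].

Replacing an item takes two add/remove steps. Hence, for $\varepsilon\le1$, our $(\varepsilon/2,\delta/3)$-DP implies $(\varepsilon,\delta)$-DP under replacement.

### 2.3. Heavy-Hitter Detection

**Definition 2.** An algorithm performs *$t$-heavy-hitter detection with error margin $\Delta$ and error rate $\beta$* if, for every $X$, with probability at least $1-\beta$ its output contains every $x$ with $c_x>t+\Delta$ and no $x$ with $c_x<t$.

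Throughout, $n\ge2$, $t\in\{1,\dots,n\}$, $\varepsilon>0$, and $0<\beta\le1/4$. We define
$$\kappa=\ln\frac{e^\varepsilon-1}{\delta},\qquad N=\max\Big\{1,\frac n{t+1/\varepsilon}\Big\},\qquad \mu=\min\Big\{\kappa,\ln\frac N\beta\Big\},$$
$$\Delta_0=\frac\mu\varepsilon+\max\Big\{\frac\mu\varepsilon,\ \frac\kappa\varepsilon-t\Big\}\ \le\ \frac{2\kappa}\varepsilon,\tag{1}$$
and we assume $\kappa\ge4$. For $\varepsilon\le1$ we have $\kappa\le\ln(2/\delta)$. We also write
$$\mathsf{Heavy}_t=|\{x:c_x\ge t\}|,\qquad K_T=K_T(X)=\sum_x\min\{1,c_x^2/T^2\}\le n/T.$$

The security parameter is $\lambda$. The notation $\tilde O$ hides factors polynomial in $\lambda$, $\kappa$, $\log(n/\beta)$, and $\log(2+1/\varepsilon)$, but no dependence on $d$. For computational security, these quantities, $n$, and $\log d$ are at most polynomial in $\lambda$.

## 3. Technical Overview

### 3.1. Hash-Prune-Invert

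HPI hashes each item to $O(\log n)$ bits and finds frequent hashes by a noisy trie search. For each such hash it holds one election per bit of the preimage. It releases the winning bits only if a noisy version of the smallest margin of victory, the *gap*, is large.

The cost of the search depends on the number of heavy prefixes. The analysis in [1] bounds this number, per level, by $\mathsf{Heavy}_t$. The bound is valid if $\mathsf{Heavy}_t$ is read as its worst-case value $n/t$, but not for the actual number of heavy hitters, because many light items can share a prefix.

Indeed, let the hash be pairwise independent, give item $x$ weight $\min\{1,c_x/T\}$, and let $A\ge8$ be the total weight. At the depth $j$ with $8\le A/2^j<16$, the weight under a prefix has mean at least 8 and variance at most its mean. By Chebyshev's inequality it is at least 4 with probability at least $1/2$. So $\Omega(A)$ prefixes have count above $T$ in expectation, even if there are no heavy hitters.

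### 3.2. Our Solution

**3.2.1. Averaging many elections.** We replace the trie with a sketch of $R$ rows. In each row, the hashes in a bucket hold bitwise elections, and the bucket awards its gap to the winning hash. A heavy hash wins its bucket in nearly every row.

Testing the rows separately would split the privacy budget $R$ ways. Taking medians has a similar problem, since one client could move the medians of $R$ different hashes. We score each hash by the *average* of its awards. A client affects one bucket per row, and a bucket has one winner. The client therefore moves the whole score vector by at most 1 in $\ell_1$ norm, just as it would move a histogram. This holds for all hash functions and all adversarial offsets.

**3.2.2. One noise sample for three tests.** The sketch proposes candidates. We then test their exact counts, and finally test whether inversion is stable. Fresh noise for each test would lose a constant factor in the margin.

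We instead keep one secret noise sample per hash and compare it against three decreasing scores. The outcome reveals only which of four intervals contains the sample. If the intervals have length about $\varepsilon^{-1}\ln(1/\gamma)$ or more, the three tests together cost only $1+\gamma$ times as much privacy as one. All three scores are averages over rows, so the $\ell_1$ argument covers them jointly.

**3.2.3. Choosing the width.** The sketch needs about $K_T$ buckets, and $K_T$ is not known in advance. Clients submit DPF keys for every power-of-two width. The servers probe one bucket per row at each width and privately select the first width at which the probes are small.

## 4. Ideal Functionalities: ChooseWidth, Cascade & SCI

We describe the counters first, then the two subroutines, and then their combination. Steps involving the adversary are marked ▶.

Fix a slack parameter $\gamma\in(0,1/4]$. The main theorem uses $\gamma=1/\kappa$. The noise and threshold parameters are
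$$\alpha=(1-2\gamma)\varepsilon,\qquad B=\Big\lceil\frac{\kappa+2}\alpha\Big\rceil,\qquad D=\Big\lceil\frac{\mu+2}\alpha\Big\rceil,\qquad w=\Big\lceil\frac{\ln(3/\gamma)}\alpha\Big\rceil,$$
$$\theta=\max\{0,t+D-B\},\qquad T=\theta+\Big\lceil\frac{B+D+2w}{(1-\gamma)^2}\Big\rceil.$$
Note that $D\le B$, $w\ge1/\varepsilon$, $T\ge\kappa/\varepsilon$, and $T\ge t+1/\varepsilon$.

For the sketch, let $\ell=\lceil\log_2(4n^2/\beta)\rceil$, and let $\nu$ be the least even integer with $\nu\ge\max\{4,\ln(4(\ell+1)/\gamma)\}$. Set
$$J_0=10+\big\lceil\log_2\lceil n/T\rceil\big\rceil,\qquad M=\Big\lceil\frac{2^{10}}{\gamma\kappa}\ln\frac{8(J_0+2)}\beta\Big\rceil,\qquad j_0=\Big\lceil\log_2\frac{240\nu M^2}{\gamma^3}\Big\rceil,$$
$$J=J_0+j_0,\qquad R=\Big\lceil\Big(2^{13}+\frac6\gamma\Big)\ln\frac{16n(J+1)}\beta\Big\rceil.$$

### 4.1. Counters

The following public hash functions are drawn independently:

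- a universal hash $H:\mathcal D\to\{0,1\}^\ell$;
- for each row $r\in[R]$, a pairwise independent $\pi_r:\{0,1\}^\ell\to\{0,1\}^J$;
- for each row $r\in[R]$, a $\nu$-wise independent $\sigma_r:\{0,1\}^\ell\to\{\pm1\}$.

For $0\le j\le J$, let $\pi_{r,j}(h)$ be the first $j$ bits of $\pi_r(h)$. For a bit string $u$, let $\mathsf{enc}(u)=((-1)^{u[1]},(-1)^{u[2]},\dots)$. Writing $h_i=H(x_i)$ and ignoring clients that hold $\bot$, define
$$V_{r,j}[b]=\sum_{i:\,\pi_{r,j}(h_i)=b}\sigma_r(h_i)\cdot\big(1,\mathsf{enc}(h_i)\big),\qquad C[h]=\sum_{i:\,h_i=h}1,\qquad Y[h]=\sum_{i:\,h_i=h}\mathsf{enc}(x_i).\tag{2}$$
The coordinates of a bucket $V_{r,j}[b]$ are numbered $0,\dots,\ell$.

The protocol stores counters modulo a power of two $q\in[4n,8n)$. An adversary could shift a counter to the point of wrap-around, where one client would cause a large jump. To prevent this we use the $q$-periodic function $\mathsf{fold}$, equal to $z$ on $[-q/4,q/4]$ and to $q/2-z$ on $[q/4,3q/4]$. It is 1-Lipschitz and piecewise linear.

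To **read** a list of counters, the functionality ▶ takes from $\mathcal A$ an integer offset for each coordinate, adds it, and applies $\mathsf{fold}$. A tilde denotes the result. In an honest execution the offsets are zero and reads are exact.

### 4.2. ChooseWidth

> **Ideal Functionality 1: ChooseWidth**
>
> 1. For all $r\in[R]$ and $0\le j\le J_0$, read coordinate 0 of $V_{r,j}[0^j]$, obtaining $z_{r,j}$.
> 2. Let $Q_j=\frac1R\sum_r\min\{|z_{r,j}|,MT\}$.
> 3. Draw independent Laplace variables $\zeta$, of scale $2/(\gamma\varepsilon)$, and $\zeta_0,\dots,\zeta_{J_0}$, of scale $4/(\gamma\varepsilon)$.
> 4. Let $\hat\jmath$ be the first $j$ with $Q_j+\zeta_j\le MT/16+\zeta$, or $J_0$ if there is none.
> 5. Output $j^*=\hat\jmath+j_0$ and ▶ send it to $\mathcal A$. The *width* is $W=2^{j^*}$.

**Theorem 3** (Privacy and accuracy of ChooseWidth)**.** *For every choice of hash functions, ChooseWidth is $(\gamma\varepsilon,0)$-DP. In an honest execution, for any fixed $H$ that is injective on the items of $X$, with probability at least $1-\beta/4$,*
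$$30\nu K_T/\gamma^3\ \le\ W\ \le\ O\big(\nu M^2(1+K_T)/\gamma^3\big).$$

The proof is in Appendix B.1.

### 4.3. Counting and Inverting Hashes

Let $f$ be the truncated Laplace density
$$f(u)=f_0\,e^{\alpha\min\{u,\,2B-u\}}\ \text{ for }0\le u\le2B,\qquad f_0=\frac\alpha{2(e^{\alpha B}-1)},$$
with $f=0$ elsewhere. Let $F$ be its distribution function.

For a real vector $v$, let $\mathsf{gap}(v)$ be the smallest absolute value of a coordinate. If a bucket $v=(v_0,\dots,v_\ell)$ has positive gap, its *winner* is the hash $h$ with $(-1)^{h[i]}=\operatorname{sign}(v_0v_i)$ for $1\le i\le\ell$. At level $j^*$, define
$$\mathsf{vote}_r(h)=\begin{cases}\mathsf{gap}(v)&\text{if }v=\tilde V_{r,j^*}[\pi_{r,j^*}(h)]\text{ has winner }h,\\0&\text{otherwise.}\end{cases}$$
With $z_+=\max\{z,0\}$, the three scores of $h$ are
$$\begin{aligned}
s_1(h)&=\tfrac1R\textstyle\sum_r\mathsf{vote}_r(h),\\
s_2(h)&=\tfrac1R\textstyle\sum_r\min\{\mathsf{vote}_r(h),\ (\tilde C[h]-\theta)_+\},\\
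s_3(h)&=\tfrac1R\textstyle\sum_r\min\{\mathsf{vote}_r(h),\ (\tilde C[h]-\theta)_+,\ \mathsf{gap}(\tilde Y[h])\}.
\end{aligned}$$

> **Ideal Functionality 2: Cascade$(j^*)$**
>
> 1. Draw independent secret samples $\eta_h\sim f$ for all $h\in\{0,1\}^\ell$.
> 2. *Sketch.* Read all buckets of $V_{r,j^*}$ for all $r$. Let $S_1=\{h:s_1(h)>\eta_h\}$. ▶ Send $S_1$ to $\mathcal A$.
> 3. *Count.* Read $C[h]$ for $h\in S_1$. Let $S_2=\{h\in S_1:s_2(h)-w>\eta_h\}$. ▶ Send $S_2$ to $\mathcal A$.
> 4. *Invert.* Read $Y[h]$ for $h\in S_2$. Let $S_3=\{h\in S_2:s_3(h)-2w>\eta_h\}$. For $h\in S_3$, let $y_h\in\mathcal D$ have a 1 exactly where $\tilde Y[h]$ is negative.
> 5. ▶ Send $\{(h,y_h):h\in S_3\}$ to $\mathcal A$. Output $S=\{y_h:h\in S_3\}$.

The adversary may choose each step's offsets after seeing the earlier sets. A hash with $s_1(h)=0$ never passes, so at most $RW$ noise samples matter and $|S_1|\le RW$.

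**Theorem 4** (Privacy of Cascade)**.** *For every $j^*$ and every choice of hash functions, Cascade is $((1-\gamma)\varepsilon,\delta)$-DP.*

The proof, in Appendix B.2, rests on two claims. The first concerns sensitivity. We add a client holding $x^*$ gradually, multiplying its contribution to (2) by $\tau\in[0,1]$. For fixed offsets, every vote is a continuous piecewise linear function of $\tau$, because a winner can change only where the gap is zero. The same is then true of the scores.

Let $h^*=H(x^*)$, and put
$$\rho_h(\tau)=\tfrac1R\,\big|\{r:\ \pi_{r,j^*}(h)=\pi_{r,j^*}(h^*)\text{ and }\mathsf{vote}_r(h)>0\}\big|.$$
This quantity does not depend on the offsets in the Count and Invert steps.

**Claim 5.** *We have $\sum_h\rho_h(\tau)\le1$. For any fixed offsets, $|\frac d{d\tau}s_k(h)|\le\rho_h(\tau)$ for $k=1,2,3$ and all but finitely many $\tau$.*

*Proof.* In each row, the bucket of $h^*$ has at most one winner. This proves the first statement.

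For the second, consider the term of row $r$ in $s_k(h)$ at a point where it is differentiable. The term is nonnegative and 1-Lipschitz in $\tau$. If $\mathsf{vote}_r(h)=0$, the term is at a minimum, so its derivative is zero. If $\pi_{r,j^*}(h)\ne\pi_{r,j^*}(h^*)$, then also $h\ne h^*$. In that case the client touches none of the counters in the term, and the derivative is again zero. Only the rows counted by $\rho_h$ remain. □

The second claim bounds how fast the probability of an interval can change when both of its endpoints move.

**Claim 6.** *If $-\infty\le a<b\le\infty$ and $b-a\ge w$, then*
$$f(a)+f(b)\le(1-\gamma)\varepsilon\,\big(F(b)-F(a)\big)+f_0.$$

*Proof.* Let $P=F(b)-F(a)$. If neither endpoint lies in $[0,2B]$, the left side is zero. If exactly one does, the interval contains 0 or $2B$, where $f=f_0$. Integrating $|f'|\le\alpha f$ from there bounds the left side by $f_0+\alpha P$.

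Suppose both endpoints lie in $[0,2B]$, and let $z=|\ln f(b)-\ln f(a)|\le\alpha(b-a)$. Since $f$ is log-concave,
$$P\ge(b-a)\int_0^1f(a)^{1-s}f(b)^s\,ds=(b-a)\big(f(a)+f(b)\big)\frac{\tanh(z/2)}z,$$
where the last fraction is $1/2$ at $z=0$. That fraction decreases in $z$, so
$$P\ge\big(f(a)+f(b)\big)\tanh(\alpha w/2)/\alpha.$$
Finally, $\coth(\alpha w/2)=1+2/(e^{\alpha w}-1)\le1+\gamma$, and $(1+\gamma)\alpha\le(1-\gamma)\varepsilon$. □

### 4.4. Sketch-Count-Invert

> **Ideal Functionality 3: SCI**
>
> 1. Draw the hash functions and ▶ send them to $\mathcal A$. An active $\mathcal A$ may replace them with any members of the same families.
> 2. Receive the clients' inputs and run ChooseWidth to obtain $j^*$.
> 3. Output the result of Cascade$(j^*)$.

**Theorem 7** (Privacy of SCI)**.** *SCI is $(\varepsilon,\delta)$-DP.*

*Proof.* The hash functions are chosen independently of the honest inputs. Fix them, and apply adaptive composition to Theorems 3 and 4. □

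**Theorem 8** (Accuracy of SCI)**.** *In an honest execution, the following hold together with probability at least $1-3\beta/4$:*

1. *$S$ contains every $x$ with $c_x\ge T$ and no $x$ with $c_x<t$;*
2. *$|S_2|\le\mathsf{Heavy}_t$ and $W=O(\nu M^2(1+K_T)/\gamma^3)$.*

*Moreover, $T-t=\Delta_0+O\big(1+(\gamma\kappa+\log(1/\gamma))/\varepsilon\big)$.*

The proof is in Appendix B.3.

## 5. A Two-Server Protocol

We use two standard primitives.

- **DPFs** [27]. Given a pseudorandom generator, a function $\{0,1\}^m\to\mathbb Z_q^k$ with at most one nonzero value can be split into two keys of $O(\lambda(m+1)+k\log q)$ bits. Their evaluations sum to the function. Either key alone is computationally indistinguishable from the corresponding key for the zero function. Key generation and evaluation at a point take time $\mathrm{poly}(\lambda)$ times the key length.
- **Constant-round 2PC** [28], [29]. Given constant-round actively secure oblivious transfer, a circuit of size $s$ can be evaluated with active security with abort in $O(1)$ rounds, using $s\cdot\mathrm{poly}(\lambda)$ time and communication. Secret state can be carried from one circuit to the next as authenticated shares [30].

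> **Protocol computing SCI**
>
> 1. Server 0 draws and announces the hash functions.
> 2. A client's contribution to each table $V_{r,j}$, $C$, and $Y$ is a point function. The client sends each server one DPF key per table. A client holding $\bot$ uses zero functions.
> 3. The servers use 2PC to evaluate four circuits in order: ChooseWidth, Sketch, Count, and Invert. For every counter to be read, each server inputs the sum of its keys' evaluations at that position. Missing or unparsable keys count as zero. The circuit adds the two inputs modulo $q$ and applies $\mathsf{fold}$.
> 4. The four circuits reveal $j^*$, $S_1$, $S_2$, and $\{(h,y_h):h\in S_3\}$, respectively.

### 5.1. Securely Computing ChooseWidth and Cascade

Take $\gamma=1/\kappa$, so that $R,J,\ell,\nu,M$ are all $\tilde O(1)$. The circuit for ChooseWidth then has size $\tilde O(1)$.

The Sketch circuit computes the winner and gap of each of the $RW$ buckets. It sets a gap to zero if the winner does not hash to that bucket. It sorts these records by winner with a sorting network, sums each group, and compares the group's score with one noise sample. A second sort outputs $S_1$ in lexicographic order, so positions reveal nothing further. The size is $\tilde O(W)$. The bucket records and the samples for $S_1$ remain as secret state.

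Once $h\in S_1$ is public, so are the locations of its $R$ buckets and of its sample. The Count circuit therefore has size $\tilde O(W)$, and the Invert circuit has size $\tilde O(W+|S_2|\log d)$.

### 5.2. Secure Noise Generation

The circuits XOR random bits supplied by both servers and apply inverse distribution functions, which requires only arithmetic and logarithms. For a precision parameter $\lambda'=\tilde O(1)$, a circuit of size $\tilde O(1)$ thus produces a value that can be coupled to lie within $2^{-\lambda'}$ of an exact sample, except with probability $2^{-\lambda'}$.

Whatever the offsets, every noisy test compares some $\eta_h$ or $\zeta_j-\zeta$ with a multiple of $1/(16R)$. These variables have unimodal densities bounded by $\varepsilon$. Each therefore lies within $2^{1-\lambda'}$ of such a multiple with probability $O((R+\varepsilon)2^{-\lambda'})$.

Take a union bound over the at most $R2^J+J_0+2$ samples. Some $\lambda'=\tilde O(1)$ then makes every test agree with the ideal one, except with probability $\min\{2^{-\lambda},\beta/4\}$.

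### 5.3. Security Guarantees

**Theorem 9** (Main theorem)**.** *Assume the two primitives above, and let the parameters be as in Section 2.3. With $\gamma=1/\kappa$, we have*
$$T-t=\Delta_0+O\Big(1+\frac{\log\kappa}\varepsilon\Big),$$
*and the protocol has the following properties.*

1. *It is $(\varepsilon,\delta)$-CDP, for add/remove neighbors, against an active adversary corrupting at most one server and any number of clients.*
2. *It takes $O(1)$ rounds. Each client sends each server one message of $O(\log n\log d)+\tilde O(1)$ bits.*
3. *In an honest execution, with probability at least $1-\beta$, it outputs every $x$ with $c_x\ge T$ and no $x$ with $c_x<t$, the servers exchange*
$$\tilde O\big(K_T+(1+\mathsf{Heavy}_t)\log d\big)$$
*bits, and their running time is at most $n$ times that bound.*

*Proof.* By sequential composition [30], we may treat the 2PC calls as ideal. By Section 5.2, we may treat the noise as exact. We construct a simulator for Functionality 3.

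The simulator relays the hash functions and submits $\bot$ for the corrupted clients. On behalf of honest clients, it gives the corrupted server keys for zero functions. For each counter that is read, it knows three values:

- the sum $u$ of the evaluations of those keys;
- the sum $z$ of the evaluations of the keys that corrupted clients sent to the honest server;
- the corrupted server's circuit input $u'$.

It submits the offset $u'-u+z$ and relays outputs and aborts.

To see that this is correct, consider a hybrid in which the simulator hands out real keys. In the protocol, the honest server's input is the honest clients' counter, minus $u$, plus $z$, modulo $q$. So the circuit reconstructs exactly the value that the functionality reads, and the hybrid has the real distribution. The hybrid never uses the honest server's keys from honest clients. DPF privacy therefore lets us replace the real keys by keys for zero functions.

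If only clients are corrupted, the offset is the sum of the evaluations of all their keys. Theorem 7 now gives part 1.

A client sends $R(J+1)+1$ keys of length $\tilde O(1)$, and one key with a payload of $\log_2d\cdot\log_2q$ bits. With the four constant-round 2PC calls, this gives part 2.

For part 3, combine Theorem 8 with Sections 5.1 and 5.2. Announcing the hash functions takes $O(\log d)+\tilde O(1)$ bits. For each client, a server reads the message, makes $\tilde O(W)$ evaluations with short payloads, and makes $|S_2|$ evaluations with the long payload. □

A constant $\gamma$ gives a smaller sketch and margin $O(1+\kappa/\varepsilon)$. If also $\kappa=\Omega(\log((\log n)/\beta))$, then $M=O(1)$, and the Sketch step reads $O((1+K_T)\ell^2\log\ell)$ integers.

## References

[1] B. Balle, J. Bell, A. Cheu, A. Gascon, J. Katz, M. Raykova, P. Schoppmann, and T. Steinke, "Hash-Prune-Invert: Improved differentially private heavy-hitter detection in the two-server model," Cryptology ePrint Archive 2024/2024.

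[2] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai, "Lightweight techniques for private heavy hitters," *IEEE S&P*, 2021.

[3] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas, "Releasing search queries and clicks privately," *WWW*, 2009.

[4] M. Bun, K. Nissim, and U. Stemmer, "Simultaneous private learning of multiple concepts," *ITCS*, 2016.

[5] J. Bell, A. Gascón, B. Ghazi, R. Kumar, P. Manurangsi, M. Raykova, and P. Schoppmann, "Distributed, private, sparse histograms in the two-server model," *CCS*, 2022.

[6] L. Braun, A. Gascón, M. Raykova, P. Schoppmann, and K. Seth, "Malicious security for sparse private histograms," Cryptology ePrint Archive 2024/469.

[7] F. Kerschbaum, S. Lee, and H. Wu, "Optimal pure differentially private sparse histograms in deterministic linear time," arXiv:2507.17017.

[8] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu, "On differentially private counting on trees," arXiv:2212.11967.

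[9] C. J. Lebeda, D. Erb, T. Cebere, and A. Bellet, "Lumberjack: Better differentially private random forests through heavy hitter detection in trees," arXiv:2605.22756.

[10] E. Bao, G. Cormode, X. Xiao, and T. Yu, "BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height," arXiv:2610.10075.

[11] C. J. Lebeda and H. Wu, "Hierarchies for free: Optimal pure-DP heavy hitters on trees," arXiv:2612.48697.

[12] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[13] G. Cormode and S. Muthukrishnan, "What's hot and what's not: Tracking most frequent items dynamically," *ACM Trans. Database Systems*, 2005.

[14] H. Corrigan-Gibbs and D. Boneh, "Prio: Private, robust, and scalable computation of aggregate statistics," *NSDI*, 2017.

[15] M. Rathee, Y. Zhang, H. Corrigan-Gibbs, and R. A. Popa, "Private analytics via streaming, sketching, and silently verifiable proofs," Cryptology ePrint Archive 2024/666.

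[16] R. Pagh and M. Thorup, "Improved utility analysis of private CountSketch," arXiv:2205.08397.

[17] C. J. Lebeda and J. Tětek, "Better differentially private approximate histograms and heavy hitters using the Misra-Gries sketch," arXiv:2301.02457.

[18] J. Wu, W. Zhu, P. Kairouz, and V. Braverman, "Private federated frequency estimation: Adapting to the hardness of the instance," *NeurIPS*, 2023.

[19] V. Nakos and Z. Song, "Stronger L2/L2 compressed sensing; without iterating," *STOC*, 2019.

[20] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," *AISTATS*, 2020.

[21] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *PoPETs*, 2022.

[22] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," *SODA*, 2017.

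[23] E. Cohen and X. Lyu, "The target-charging technique for privacy accounting across interactive computations," arXiv:2302.11044.

[24] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Computer and System Sciences*, 2004.

[25] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan, "Computational differential privacy," *Crypto*, 2009.

[26] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[27] E. Boyle, N. Gilboa, and Y. Ishai, "Function secret sharing: Improvements and extensions," *CCS*, 2016.

[28] Y. Ishai, M. Prabhakaran, and A. Sahai, "Founding cryptography on oblivious transfer – efficiently," *Crypto*, 2008.

[29] X. Wang, S. Ranellucci, and J. Katz, "Authenticated garbling and efficient maliciously secure two-party computation," *CCS*, 2017.

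[30] O. Goldreich, *Foundations of Cryptography, Volume 2*, Cambridge University Press, 2004, Chapter 7.

## Appendix A. Lower Bounds

### A.1. Error Margin

The following packing argument applies even to a trusted curator.

**Theorem 10.** *Let the parameters be as in Section 2.3, with $n\ge2(t+2\kappa/\varepsilon+1)$ and $d\ge n+e^\kappa$. Suppose an algorithm on $(\mathcal D\cup\{\bot\})^n$ is $(\varepsilon,\delta)$-DP for add/remove neighbors and performs $t$-heavy-hitter detection with margin $\Delta\ge0$ and error rate $\beta$. Then*
$$\Delta\ge\Delta_0-\tfrac2\varepsilon\ln(24\kappa)-3.$$

*Proof.* By (1) we may assume $\Delta\le2\kappa/\varepsilon$. Let $U=\lfloor t+\Delta\rfloor+1$ and $m=\lfloor n/(2U)\rfloor\ge1$. Since $U\le2\kappa(t+1/\varepsilon)$, we have $m\ge n/(4U)\ge N/(8\kappa)$. Hence
$$\beta/m+e^{-\kappa}\le9\kappa e^{-\mu}.\tag{3}$$

Choose uniformly at random disjoint sets $A,A'\subseteq\mathcal D$ of size $m-1$, and an item $x$ outside both. For $0\le c\le U$, let $X_c$ contain $U$ copies of each item of $A$, $t-1$ copies of each item of $A'$, and $c$ copies of $x$, padded with $\bot$. Averaging over these choices, let $p_c^+$ and $p_c^-$ be the probabilities that the output on $X_c$ is exactly $A\cup\{x\}$ and exactly $A$, respectively.

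Accuracy gives $p_c^++p_c^-\ge3/4$ for all $c$, and $p_U^+\ge3/4$. We also have
$$p_0^+\le\frac\beta{d-2m+2}\le e^{-\kappa},\qquad p_{t-1}^+\le\frac\beta m,\qquad p_U^-\le\frac\beta m.$$
To see these bounds, condition on $(A,A')$, on $(A,A'\cup\{x\})$, and on $(A\cup\{x\},A')$, respectively. The dataset is then fixed, and $x$ is uniform among $d-2m+2$, $m$, and $m$ values. Different values of $x$ specify different incorrect outputs, whose probabilities sum to at most $\beta$.

Since $e^{-\kappa}=\delta/(e^\varepsilon-1)$, privacy implies that $p_c^\pm+e^{-\kappa}$ changes by a factor of at most $e^\varepsilon$ when $c$ changes by 1. Let $c^*$ be the least $c\ge t$ with $p_c^+\ge3/8$. Then $p_{c^*-1}^-\ge3/8$. With (3), this shows that each of
$$2e^{-\kappa}e^{\varepsilon c^*},\qquad9\kappa e^{-\mu}e^{\varepsilon(c^*-t+1)},\qquad9\kappa e^{-\mu}e^{\varepsilon(U-c^*+1)}$$
is at least $3/8$. Writing $s=1+\ln(24\kappa)/\varepsilon$, we obtain
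$$c^*\ge\max\{\kappa/\varepsilon,\ t+\mu/\varepsilon\}-s,\qquad U-c^*\ge\mu/\varepsilon-s.$$
Add these and use $\Delta\ge U-t-1$. □

### A.2. Communication

Call a protocol *share-based* if the servers' only inputs are uniformly random additive shares $c^0,c^1\in\mathbb Z_q^{\mathcal D}$ of the histogram $(c_x)_x$, for some $q>n$. The servers may use public and private coins, unlimited computation, and any finite protocol tree.

In honest executions, HPI and SCI use the DPF keys only to obtain shares of public linear functions of the histogram. Both can therefore be run in this model with the same communication. Protocols that process individual reports nonlinearly, for example under fully homomorphic encryption, fall outside it.

**Theorem 11.** *Suppose that, on every dataset in $(\mathcal D\cup\{\bot\})^n$, with probability at least $3/4$, server 1 of a share-based protocol outputs every item of count at least $T$ and no item of count zero. Let $X$ have at most $n-T$ entries other than $\bot$. Form $X'$ by deleting all copies of each distinct item independently with probability $1/2$. Then the expected communication on $X'$ is at least $K_T(X)/256$ bits.*

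*Proof.* Let $\mathrm{He}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. We use three facts from [24].

- (i) $\mathrm{He}$ is a metric, and total variation distance is at most $\sqrt2\,\mathrm{He}$.
- (ii) If $\xi$ is a uniform bit and $\Pi$ has law $P_\xi$, then $I(\xi;\Pi)\ge\mathrm{He}^2(P_0,P_1)$.
- (iii) The transcript laws $\Pi_{a,b}$ of a private-coin protocol on inputs $(a,b)$ satisfy $\mathrm{He}^2(\Pi_{a,b},\Pi_{a',b})\le2\,\mathrm{He}^2(\Pi_{a,b},\Pi_{a',b'})$.

Let $\xi_x$ indicate that item $x$ of $X$ is kept, and let $\Pi$ be the transcript. Let $Z$ contain the public coins and, for every $x\in\mathcal D$, an independent uniform choice of server together with that server's share of coordinate $x$. The bits $\xi_x$ remain independent and uniform given $Z$. So the expected communication is at least
$$I(\xi;\Pi\mid Z)\ge\sum_xI_x,\qquad\text{where } I_x=I(\xi_x;\Pi\mid Z).$$

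Fix an item $x$ with count $u>0$ in $X$, and fix all of $Z$ except its entry for $x$. In every other coordinate, one share is now fixed and the other can be sampled privately by its owner. This leaves a private-coin protocol $\Pi_{a,b}$ whose inputs are the two shares of coordinate $x$. Below, expectations are over the fixed part of $Z$ and a uniform $a\in\mathbb Z_q$.

By (ii),
$$2I_x\ge\mathbb E\,\mathrm{He}^2(\Pi_{a,-a},\Pi_{a+u,-a})+\mathbb E\,\mathrm{He}^2(\Pi_{a,-a},\Pi_{a,u-a}).$$
Replace $a$ by $a+u$ in the last term. The triangle inequality through $\Pi_{a+u,-a}$ then gives
$$\mathbb E\,\mathrm{He}^2(\Pi_{a,-a},\Pi_{a+u,-a-u})\le4I_x.$$
Let $m=\lceil T/u\rceil$. Chaining $m$ such steps with Cauchy–Schwarz, and then applying (iii), yields
$$\mathbb E\,\mathrm{He}^2(\Pi_{a,-a},\Pi_{a+mu,-a})\le8m^2I_x.$$

After averaging, these two laws describe runs on uniformly shared datasets of at most $n$ items. The count of $x$ is zero in the first and $mu\ge T$ in the second. So the probabilities of outputting $x$ differ by at least $1/2$. Server 1 has the same input in both runs, and hence its output has the same law given the transcript. The expected total variation distance between the transcripts is therefore at least $1/2$.

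By (i) and Jensen's inequality, $8m^2I_x\ge1/8$. Thus $I_x\ge\min\{1,u^2/T^2\}/256$, and summing over $x$ completes the proof. □

## Appendix B. Deferred Proofs

When $H$ is injective on the items of $X$, we write $c_h$ for the count of the item with hash $h$, and $c_h=0$ if there is no such item.

### B.1. ChooseWidth

*Proof of Theorem 3.* For fixed offsets, one client changes each $z_{r,j}$ by at most 1, and hence each $Q_j$ by at most 1. Up to a change of sign, steps 3 and 4 are the AboveThreshold algorithm. For sensitivity-1 queries and these noise scales, it is $(\gamma\varepsilon,0)$-DP [26, Theorem 3.23].

For accuracy, put $T'=MT$ and $K'=K_{T'}$. Then $K'\le K_T\le M^2K'$. Fix $r$ and $j$, let $G=\{h:\pi_{r,j}(h)=0^j\}$, and define
$$\Lambda=\sum_{h\in G}\min\{1,c_h^2/T'^2\},\qquad\omega=\min\{1,|z_{r,j}|/T'\}.$$
Then $\mathbb E\Lambda=K'/2^j$, and pairwise independence gives $\operatorname{Var}\Lambda\le\mathbb E\Lambda$. Given $G$, the variable $z_{r,j}=\sum_{h\in G}\sigma_r(h)c_h$ has second moment $v=\sum_{h\in G}c_h^2$ and fourth moment at most $3v^2$.

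*Case $2^j\ge2^{10}K'$.* We have $\mathbb E[\omega^2\mid G]\le\min\{1,v/T'^2\}\le\Lambda$. Therefore $\mathbb E\omega\le\sqrt{\mathbb E\Lambda}\le1/32$.

*Case $2^j\le K'/8$.* By Chebyshev's inequality, $\Lambda\ge4$ with probability at least $1/2$. In that event $v\ge4T'^2$, and the Paley–Zygmund inequality gives $\Pr[z_{r,j}^2\ge v/4\mid G]\ge3/16$. Therefore $\mathbb E\omega\ge3/32$.

The rows are independent. By Hoeffding's inequality, every $Q_j/T'$ is within $1/128$ of its mean, except with probability $2(J_0+1)e^{-R/2^{13}}\le\beta/8$. Except with a further probability $\beta/8$, all $J_0+2$ Laplace variables have magnitude at most
$$\frac4{\gamma\varepsilon}\ln\frac{8(J_0+2)}\beta\le\frac{M\kappa}{256\,\varepsilon}\le\frac{T'}{256}.$$
On these events, the test in step 4 succeeds in the first case and fails in the second.

Since $2^{J_0}\ge2^{10}n/T\ge2^{10}K'$, it follows that
$$K'/8<2^{\hat\jmath}\le\max\{1,2^{11}K'\}.$$
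Multiplying by $2^{j_0}$ gives both bounds on $W$. □

### B.2. Cascade

*Proof of Theorem 4.* Put $\varepsilon'=(1-\gamma)\varepsilon$. By averaging over its coins, we may assume that $\mathcal A$ is deterministic. We may also assume that it never aborts, since an aborted view is a function of the view obtained by continuing with zero offsets. We extend its strategy arbitrarily to all possible messages.

Interpolate between the two neighboring datasets by $\tau\in[0,1]$, as in Section 4.3. A transcript $o$ specifies, for each hash $h$, the number $k_h\in\{0,1,2,3\}$ of tests that it passes, and a string $y_h$ if $k_h=3$. There are finitely many transcripts. Each one determines all of the adversary's offsets. The offsets in the Sketch step, and hence the numbers $\rho_h(\tau)$, are the same for all transcripts.

*The probability of a transcript.* Fix $o$ and its offsets. For a hash $h$, let $u_0=\infty$, $u_4=-\infty$, and $u_k=s_k(h)-(k-1)w$ for each test $k$ that $h$ takes. Since $s_1\ge s_2\ge s_3$, we have $u_k-u_{k+1}\ge w$. The hash passes exactly $k$ tests if and only if $u_{k+1}\le\eta_h<u_k$.

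Let $\chi_h(o)=0$ if $k_h=3$ and $y_h$ differs from the string decoded from $\tilde Y[h]$ at parameter $\tau$. Otherwise let $\chi_h(o)=1$. The noise samples are independent, so
$$\Pr_\tau[o]=\prod_hP_h(o),\qquad P_h(o)=\chi_h(o)\,\big(F(u_{k_h})-F(u_{k_h+1})\big).$$

Each $P_h(o)$ is continuous and piecewise smooth in $\tau$. Indeed, $\chi_h(o)$ can change only where $\mathsf{gap}(\tilde Y[h])=0$. There $u_3=-2w$, so $F(u_3)$ vanishes in a neighborhood. Claims 5 and 6 now give, for all but finitely many $\tau$,
$$\Big|\frac d{d\tau}P_h(o)\Big|\le\rho_h\,\big(\varepsilon'P_h(o)+f_0\chi_h(o)\big).$$
By the product rule and $\sum_h\rho_h\le1$,
$$\Big|\frac d{d\tau}\Pr_\tau[o]\Big|\le\varepsilon'\Pr_\tau[o]+f_0\sum_h\rho_h\,\chi_h(o)\prod_{g\ne h}P_g(o).\tag{4}$$

*Summing over transcripts.* Fix $h$ and $k\in\{0,1,2,3\}$. Consider running Cascade with $\mathcal A$ at parameter $\tau$, but forcing $h$ to pass exactly $k$ tests regardless of $\eta_h$. In this experiment, a transcript $o$ with $k_h=k$ has probability $\chi_h(o)\prod_{g\ne h}P_g(o)$. These probabilities sum to 1 for each $k$, so
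$$\sum_o\chi_h(o)\prod_{g\ne h}P_g(o)=4.$$
For any set $E$ of transcripts, (4) therefore shows that $\varphi(\tau)=\Pr_\tau[E]$ satisfies $|\varphi'|\le\varepsilon'\varphi+4f_0$. Integrating,
$$\varphi(1)\le e^{\varepsilon'}\varphi(0)+4f_0\,\frac{e^{\varepsilon'}-1}{\varepsilon'},$$
and the same holds with 0 and 1 exchanged. Since $\alpha\le\varepsilon'\le\varepsilon$ and $\alpha B\ge\kappa+2$, the additive term is at most
$$\frac{2(e^\varepsilon-1)}{e^{\kappa+2}-1}=\frac{2e^\kappa}{e^{\kappa+2}-1}\,\delta\le\delta.\qquad\square$$

### B.3. SCI

*Proof of Theorem 8.* Except with probability $\binom n22^{-\ell}\le\beta/8$, the function $H$ is injective on the items of $X$. Fix such an $H$. The bounds of Theorem 3 then hold except with probability $\beta/4$.

*Heavy hashes win most rows.* Fix $h$ with $c_h\ge T$, a level $j\le J$ with $2^j\ge30\nu K_T/\gamma^3$, and a row $r$. Let $G$ be the set of other hashes in the bucket of $h$, and let $\Lambda=\sum_{g\in G}\min\{1,c_g^2/T^2\}$. Since $\mathbb E\Lambda\le K_T/2^j$, Markov's inequality gives
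$$\Lambda\le\frac{4\gamma^2}{30\nu}\le\frac{\gamma^2}{e^2\nu}<1$$
except with probability $\gamma/4$. In that event no term of $\Lambda$ is clipped, so $\sum_{g\in G}c_g^2\le\gamma^2T^2/(e^2\nu)$.

The contribution $Z$ of $G$ to any one coordinate of the bucket is a sum of the counts $c_g$ with $\nu$-wise independent signs. Thus
$$\mathbb E[Z^\nu\mid G]\le\Big(\nu\sum_{g\in G}c_g^2\Big)^{\nu/2}\le(\gamma T/e)^\nu,$$
and $\Pr[|Z|>\gamma T\mid G]\le e^{-\nu}\le\gamma/(4(\ell+1))$.

Call the row *good* for $h$ if $|Z|\le\gamma T$ in all $\ell+1$ coordinates. In a good row, $h$ wins its bucket with gap at least $(1-\gamma)T$. The rows are independent, and each is bad with probability at most $\gamma/2$. By a Chernoff bound, more than $\gamma R$ rows are bad with probability at most
$$e^{-\gamma R/6}\le\frac\beta{16n(J+1)}.$$
We take a union bound over all such $h$ and $j$, which covers the level $j^*$ even though it depends on the hash functions. Except with probability $\beta/16$, every $h$ with $c_h\ge T$ then satisfies
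$$s_1(h)\ge s_2(h)\ge s_3(h)\ge(1-\gamma)^2(T-\theta)\ge B+D+2w.\tag{5}$$

*The noise tail.* We have
$$1-F(B+D)=F(B-D)=\frac{e^{\alpha(B-D)}-1}{2(e^{\alpha B}-1)}\le\frac\beta{8N}.\tag{6}$$
Indeed, if $\mu=\kappa$, then $D=B$ and the tail is zero. Otherwise it is at most $\frac12e^{-\alpha D}\le\frac12e^{-2}\beta/N$.

*No false negatives.* At most $n/T\le N$ hashes have $c_h\ge T$. By (6), all of them have $\eta_h<B+D$, except with probability $\beta/8$. By (5), they then pass all three tests. If $x$ is the item with hash $h$, then $Y[h]=c_x\cdot\mathsf{enc}(x)$, so $y_h=x$.

*No false positives.* We have $s_2(h)\le(c_h-\theta)_+$. So a hash of count $c$ enters $S_2$ with probability at most $\psi(c)=F(c-\theta-w)$. Put $c_1=\theta+w+B-D\ge t+1/\varepsilon$. Because $F$ is convex on $(-\infty,B]$, the function $\psi$ is convex on $[0,c_1]$, and $\psi(0)=0$. By (6),
$$\sum_{h:\,c_h<t}\psi(c_h)\le\sum_h\frac{c_h}{c_1}\,\psi(c_1)\le N\cdot F(B-D)\le\frac\beta8.$$
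Except with probability $\beta/8$, the set $S_2$ therefore contains only hashes of items with count at least $t$. Inversion returns only such items.

The failure probabilities sum to $\beta(\frac18+\frac14+\frac1{16}+\frac18+\frac18)<3\beta/4$.

*The margin.* Since $\gamma\le1/4$, we have $1/\alpha\le(1+4\gamma)/\varepsilon$ and $(1-\gamma)^{-2}\le1+4\gamma$. Let $s=1+(\gamma\kappa+\ln(1/\gamma))/\varepsilon$. Then $B=\kappa/\varepsilon+O(s)$, $D=\mu/\varepsilon+O(s)$, and $w=O(s)$. Therefore
$$T-t=\theta+B+D-t+O(s)=D+\max\{D,B-t\}+O(s)=\Delta_0+O(s).\qquad\square$$
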